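# NO-GAP SECOND ORDER CONDITIONS FOR SEMILINEAR ELLIPTIC CONTROL PROBLEMS IN MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking problems for monotone semilinear elliptic equations in dimensions two and three, with measure-valued controls acting on the whole domain and a target in $H^1\cap L^\infty$. The optimal measures have no atoms, and we assume no regularity of their supports. We identify the term missing from the known second order conditions: moving a stationary control $\bar u$ with normal velocity $V$ costs $\int|\Delta\bar\varphi|V^2\,d|\bar u|$, where $\bar\varphi$ is the adjoint state. Suppose that $\bar u\ne0$ has a continuous state. The resulting condition then holds if and only if quadratic growth holds and persists under the small $H^1$ perturbations of the target that keep $\bar u$ stationary. Under a strict complementarity assumption, it is equivalent to quadratic growth itself. For smoother data, continuity need not be assumed in the plane, and strict complementarity can be replaced by a sign condition on the singular control.

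**Key words.** measure controls, semilinear elliptic equation, no-gap second order conditions, quadratic growth, spectral synthesis, sensitivity analysis

**AMS subject classifications.** 49K20, 49J52, 49K40, 35J61, 31C15

## 1. Introduction.

We consider the optimal control problem

$$\text{(P)}\qquad \min_{u}\ J(u)=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\alpha\|u\|_{\mathcal M(\Omega)},\tag{1.1}$$

where the state $y_u$ solves

$$-\Delta y+a(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{1.2}$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain with Lipschitz boundary $\Gamma$, $\alpha>0$, and $y_d\in H^1(\Omega)\cap L^\infty(\Omega)$. The function $a$ is of class $C^2$, is nondecreasing in $y$, and vanishes for $y=0$. Its growth is unrestricted. We minimize over all $u\in\mathcal M(\Omega)=C_0(\Omega)^*$ for which (1.2) is solvable.

Measure-valued controls are used to decide where actuators should be placed [4, 8]. Since (P) is in general not convex, one needs a test for whether a stationary control is a stable local solution. Casas and Kunisch [5] proved that at a local solution the second derivative of the tracking term is nonnegative on a critical cone. They derived quadratic growth from its coercivity on a larger cone, which they required at all controls in a neighborhood [5, Remark 4.4]. Neither condition is sharp, as Example 5.5 shows. The first cone forbids moving the support of the control, and the second allows this motion for free.

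We show that the motion has the second order cost

$$\int_\Omega|\Delta\bar\varphi|\,V^2\,d|\bar u|,\tag{1.3}$$

where $V$ is the normal velocity. The normal direction is supplied by the Hessian of the adjoint state $\bar\varphi$, so the support need not be smooth.

Our main result is Theorem 5.1. For a nonzero stationary control with continuous state, the second order condition containing (1.3), imposed at $\bar u$ only, is necessary and sufficient for quadratic growth that persists under small perturbations of the target preserving stationarity. Under the strict complementarity assumption (SC), it is necessary and sufficient for quadratic growth itself. If $a\in C^3$ and $y_d\in C^2$, then continuity need not be assumed for $n=2$, and (SC) can be replaced by a pointwise sign condition.

Curvature terms of this kind are classical in semi-infinite programming [2, 11], and an abstract theory is given in [6, 7]. The closest result for measures is due to Wachsmuth and Walter [16]. For observation operators with Hölder continuously differentiable kernels, they characterize quadratic growth in the bounded Lipschitz norm, and they show that such growth forces $\bar u$ to be a finite sum of Dirac measures. The solutions of (P) belong to $H^{-1}(\Omega)$ [5, 12] and have no atoms, so that theory does not apply. As in [16], we compute the curvature by duality. Here this leads to pointwise bounds in $H^2$, for which Rao and Sokołowski [15] treated a polyhedric case, where no curvature appears. Our main tool is a density theorem built on Hedberg's spectral synthesis [1, 10].

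Section 2 describes the state and the adjoint state near the support of the control. Section 3 contains the necessary conditions, and section 4 the density theorem. Section 5 gives the characterization of quadratic growth, a sensitivity result, and the example. The criterion for (SC) is proved in section 6.

## 2. Analysis of the state and the adjoint state.

The first two of the following assumptions are in force throughout. The third is used only where stated.

(A1) $a\in C^2(\bar\Omega\times\mathbb R)$, $a(\cdot,0)=0$, and $a_y\ge0$.

(A2) $y_d\in H^1(\Omega)\cap L^\infty(\Omega)$.

(A3) $a\in C^3(\bar\Omega\times\mathbb R)$ and $y_d\in C^2(\Omega)$.

We write $\|\cdot\|$ for the $L^2$ norm, $(f)_B$ for the mean of $f$ over $B$, and $\rho_t$ for a standard mollifier of radius $t$. The Hilbert space
$$X=\{\psi\in H^1_0(\Omega):\Delta\psi\in L^2(\Omega)\}$$
is embedded in $H^2_{loc}(\Omega)$, and compactly in $C_0(\Omega)\cap H_0^1(\Omega)$. Hence $\mathcal M(\Omega)$ and $H^{-1}(\Omega)$ are compactly embedded in $X^*$. By transposition, $\mathcal G=(-\Delta)^{-1}$ is an isomorphism from $X^*$ onto $L^2(\Omega)$.

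A solution of (1.2) is a function $y$ with $a(\cdot,y)\in L^1(\Omega)$ and $y=\mathcal G(u-a(\cdot,y))$. It is unique when it exists, and $\mathcal U$ denotes the set of measures for which it does. By [5, Lemma 5.5 and Theorem 6.1], bounded states belong to $H^1_0(\Omega)$, and every measure with bounded $\mathcal Gu$ has a bounded state. The maximum principle for $y_u-\mathcal Gu$ then gives
$$\|y_u\|_\infty\le2\|\mathcal Gu\|_\infty.\tag{2.1}$$

The next lemma is due to Ponce and Wilmet [13, Proposition 4.1] for smooth domains and $a=a(y)$. We give a proof in our setting.

**LEMMA 2.1.** *Let $u\in\mathcal U$ and $M>\|y_d\|_\infty$. Then $y^M=\operatorname{proj}_{[-M,M]}(y_u)$ is the state of some $u^M\in\mathcal U$, and*
$$J(u^M)+\tfrac12\|y_u-y^M\|^2\le J(u).$$

*Proof.* Put $y=y_u$ and $b=a(\cdot,y)$. Take $u_k,b_k\in C_c^\infty(\Omega)$ with $u_k\overset{*}{\rightharpoonup}u$, $\|u_k\|_{L^1}\le\|u\|_{\mathcal M}$, and $b_k\to b$ in $L^1$. Then $y_k=\mathcal G(u_k-b_k)\to y$ in $L^2$.

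Let $\phi\in C^2(\mathbb R)$ be odd, concave on $[0,\infty)$, equal to the identity on $[0,M]$, and constant on $[M+\varepsilon,\infty)$. The function $\beta(s)=\operatorname{sign}(s)(1-\phi'(s))$ satisfies $\beta'=|\phi''|$. Testing with $\beta(y_k)$ gives $\int|\phi''(y_k)||\nabla y_k|^2=\int(u_k-b_k)\beta(y_k)$. Therefore
$$\|-\Delta\phi(y_k)+\phi'(y_k)b_k\|_{L^1}\le\|u\|_{\mathcal M}-\int b_k\beta(y_k)\,dx.$$
Letting $k\to\infty$ and then $\varepsilon\to0$, we obtain $y^M=\mathcal G(m-b1_{\{|y|\le M\}})$ with $\|m\|_{\mathcal M}\le\|u\|_{\mathcal M}-\int_{\{|y|>M\}}|b|$. Thus $u^M=m+a(\cdot,y^M)1_{\{|y|>M\}}$ has the state $y^M$, and $\|u^M\|_{\mathcal M}\le\|u\|_{\mathcal M}$. Finally, $(y-y_d)^2\ge(y-y^M)^2+(y^M-y_d)^2$. $\square$

For $\bar u\in\mathcal U$ with state $\bar y$ and for $\kappa\ge0$, we consider the property

$$(\mathrm G_\kappa)\qquad \exists\varepsilon>0:\quad J(u)\ge J(\bar u)+\frac\kappa2\|y_u-\bar y\|^2\quad\forall u\in\mathcal U\text{ with }\|y_u-\bar y\|<\varepsilon.$$

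We speak of a local solution if $\kappa=0$, and of quadratic growth if $\kappa>0$. For the subcritical nonlinearities of [5, section 2] and bounded sets of controls, $L^2$ convergence of the states is equivalent to weak* convergence of the controls. So this is the notion of locality advocated in [5, Remark 4.1].

We call $\bar u$ *stationary* if $\bar y$ is bounded and the solution $\bar\varphi\in X$ of
$$A\bar\varphi=\bar y-y_d,\qquad A=-\Delta+a_y(\cdot,\bar y),$$
satisfies $|\bar\varphi|\le\alpha$ and $D(\bar u)=0$, where
$$D(u)=\alpha\|u\|_{\mathcal M}+\int\bar\varphi\,du=\int(\alpha+\bar\varphi)\,du^++\int(\alpha-\bar\varphi)\,du^-.$$
Every local solution is stationary, by Lemma 2.1 and [5, Theorem 6.3]. **From now on $\bar u\neq0$ is a fixed stationary control.**

Since $\Delta\bar\varphi\in H^1(\Omega)\cap L^\infty(\Omega)$, we have $\bar\varphi\in H^3_{loc}(\Omega)\subset C^1(\Omega)$. Set
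$$\mu=|\bar u|,\qquad S=\operatorname{supp}\mu,\qquad\Lambda_\pm=\{\bar\varphi=\mp\alpha\},\qquad\Lambda=\Lambda_+\cup\Lambda_-.$$
The set $\Lambda$ is compact and contains $S$, and $\nabla\bar\varphi=0$ on it. Fix $\sigma\in C_c^\infty(\Omega)$ with $|\sigma|\le1$ and $\sigma=\pm1$ near $\Lambda_\pm$. Then $\bar u=\sigma\mu$, and
$$\big\||u|-\sigma u\big\|_{\mathcal M}\le C\,D(u)\qquad\forall u\in\mathcal M(\Omega).\tag{2.2}$$
Local arguments will be written near $\Lambda_+$. The case of $\Lambda_-$ is symmetric.

The potential $W=\mathcal G\mu$ satisfies $W-\sigma\bar y\in X$. Hence $W$ is bounded and $\mu\in H^{-1}(\Omega)$. Every point is a Lebesgue point of a bounded superharmonic function, and $\bar y$ is continuous off $S$. We may thus define $\bar y$ everywhere by its Lebesgue values. The same then holds for
$$L=1-\bar\varphi\,a_{yy}(\cdot,\bar y).$$

For $h\in X^*$, define $z_h\in L^2(\Omega)$ by $\int z_hA\psi\,dx=\langle h,\psi\rangle$ for all $\psi\in X$. The map $h\mapsto z_h$ is an isomorphism. For a measure $h$, the integral $\int Lz_h^2$ is the second derivative of the tracking term [5, (3.3)].

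If $y_u$ is bounded, put $e=y_u-\bar y$ and $r=a(\cdot,y_u)-a(\cdot,\bar y)-a_y(\cdot,\bar y)e$. Then
$$e=z_{u-\bar u}-z_r,\qquad\|r\|_{L^1}\le C\|e\|^2,\tag{2.3}$$
where $C$ depends on a bound for $\|y_u\|_\infty$. The adjoint equation now gives
$$J(u)-J(\bar u)=\frac12\int L_ue^2\,dx+D(u),\qquad L_u=1-2\bar\varphi\int_0^1(1-s)a_{yy}(\cdot,\bar y+se)\,ds.\tag{2.4}$$

Capacity means $H^1$ capacity, and "q.e." means outside a set of capacity zero. Functions in $H^1_{loc}$ are identified with their quasicontinuous representatives. For these, q.e. point is a Lebesgue point in the $L^4$ sense [1, Theorem 6.2.1]. Since $\mu\in H^{-1}(\Omega)$, it vanishes on sets of capacity zero and acts on $H^1_0(\Omega)$ by integration. We put
$$\gamma=|\Delta\bar\varphi|,\qquad S_0=\{x\in S:\gamma(x)=0\}.$$

**LEMMA 2.2.** *Every $f\in H^2_{loc}(\Omega)$ is differentiable q.e., with derivative $\nabla f$. There is a Borel unit vector field $\nu$ on $S$ such that*
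$$\nabla^2\bar\varphi=\sigma\gamma\,\nu\otimes\nu\quad\text{q.e. on }S.\tag{2.5}$$
*If $f=0$ on $S$, then $\nabla f$ is parallel to $\nu$ q.e. on $S\setminus S_0$.*

*Proof.* By Morrey's inequality, $f$ is differentiable at every $L^4$ Lebesgue point of $\nabla f$.

Let $f,g\in H^2_{loc}(\Omega)$ vanish on $S$. Consider the points $x\in S$ at which both are differentiable with independent gradients. If $n=2$, these points are isolated in $S$, hence countable. If $n=3$, some map $(f,g,x_i)$ has an invertible derivative at $x$. So, for some integer $j$,
$$|x'-x|\le j|x'_i-x_i|\qquad\forall x'\in S\cap B_{1/j}(x).$$
For fixed $i$ and $j$, any set of such points of diameter less than $1/j$ is a Lipschitz image of a bounded subset of $\mathbb R$. In both cases the points form a set of $\sigma$-finite $\mathcal H^{n-2}$ measure, which has capacity zero [1, Theorem 5.1.9]. Thus $\nabla f$ and $\nabla g$ are linearly dependent q.e. on $S$.

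Applying this to the functions $\partial_i\bar\varphi$ shows that $\nabla^2\bar\varphi$ has rank at most one q.e. on $S$. Moreover, $\sigma\nabla^2\bar\varphi\ge0$ q.e. there, because $\sigma\bar\varphi$ is minimal on $S$. This gives (2.5). The pairs $f,\partial_i\bar\varphi$ give the last assertion. $\square$

The following proof adapts the argument of Caffarelli and Friedman [3] for the planar biharmonic obstacle problem.

**PROPOSITION 2.3.** *If $n=2$, (A3) holds, and $L>0$ on $S$, then $\bar y\in C(\Omega)$.*

*Proof.* By the chain rule, $\Delta^2\bar\varphi=\Delta(y_d-\bar y+a_y(\cdot,\bar y)\bar\varphi)$ is a Radon measure, absolutely continuous with respect to $\mu+dx$. In particular it has no atoms. The trace-free part of the Hessian of $|x|^2\log|x|$ is bounded, and continuous off the origin. Hence the trace-free part $H_0$ of $\nabla^2\bar\varphi$ is continuous.

Let $x_0\in S\cap\Lambda_+$ and $s_0=\bar y(x_0)$. Suppose that $\bar y$ is discontinuous at $x_0$. It is lower semicontinuous there, and the upper limit of a logarithmic potential at a point of the support is attained along the support [14, Theorem 3.1.3]. So there are $\delta_0>0$ and $x_k\to x_0$ in $S$ with $\bar y(x_k)>s_0+\delta_0$.

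For small balls $B=B_r(x)$ centered on $\Lambda_+$, the Poincaré and Morrey inequalities give, uniformly in $x$,
$$\sup_{|p|\le r}\Big|\bar\varphi(x+p)+\alpha-\tfrac12p\cdot(\nabla^2\bar\varphi)_Bp\Big|\le Cr^2\|\nabla^3\bar\varphi\|_{L^2(B)}=o(r^2).\tag{2.6}$$
Suppose that such balls shrink to $x_0$ and $(\bar y)_B\to s$. Since $n=2$, Poincaré's inequality gives $(|\bar y-s|)_B\to0$. Therefore
$$(\nabla^2\bar\varphi)_B\to H(s):=H_0(x_0)+\tfrac12\big(y_d(x_0)-s-\alpha a_y(x_0,s)\big)I,$$
and $H(s)\ge0$ by (2.6).

Every $s\in(s_0,s_0+\delta_0)$ occurs in this way. Indeed, the mean of $\bar y$ over $B_r(x_k)$ passes continuously from $\bar y(x_k)$ to $s_0+o(1)$ as $r$ goes from $0$ to $|x_k-x_0|$. On the other hand, (2.6) with $x=x_0$ and $p=x_k-x_0$ yields a unit vector $p_0$ with $p_0\cdot H(s_0)p_0=0$. Since $H'(s_0)=-\frac12L(x_0)I$, this is a contradiction. $\square$

## 3. Necessary optimality conditions for (P).

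The critical cone of [5, (3.10)] is
$$C_{\bar u}=\{g\bar u+v_0:\ g\in L^1(\mu),\ v_0\in\mathcal M(\Omega),\ D(v_0)=0\}.$$
We add motions of the support and consider the directions
$$h=v-\operatorname{div}(\xi\bar u),\qquad v\in C_{\bar u},\quad\xi\in C_c^\infty(\Omega)^n.\tag{3.1}$$
They belong to $X^*$ and act by $\langle h,\psi\rangle=\int\psi\,dv+\int\xi\cdot\nabla\psi\,d\bar u$. In view of (2.5), we define
$$\mathcal B(\xi)=\int\xi\cdot\nabla^2\bar\varphi\,\xi\,d\bar u=\int\gamma\,(\xi\cdot\nu)^2\,d\mu.$$

**LEMMA 3.1.** *Let $\xi\in C_c^\infty(\Omega)^n$ and $\Phi_t=\mathrm{id}+t\xi$. As $t\to0$,*
$$\frac{\bar\varphi\circ\Phi_t-\bar\varphi}{t}\to\xi\cdot\nabla\bar\varphi\ \text{ in }X,\qquad\frac2{t^2}\int(\bar\varphi\circ\Phi_t-\bar\varphi)\,d\bar u\to\mathcal B(\xi),$$
*and the image measures satisfy $(\Phi_{t\#}\bar u-\bar u)/t\to-\operatorname{div}(\xi\bar u)$ in $X^*$.*

*Proof.* For small $t$, composition with $\Phi_t$ is uniformly bounded on $H^1$ and $H^2$, and the push-forward is uniformly bounded on $H^{-1}$. By density of smooth functions, these operators are strongly continuous in $t$.

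The first quotient equals $\int_0^1\xi\cdot(\nabla\bar\varphi\circ\Phi_{st})\,ds$. The last equals $-\operatorname{div}\int_0^1\Phi_{st\#}(\xi\bar u)\,ds$. Both are supported in a fixed compact set, which proves their convergence. Similarly,
$$2t^{-2}(\bar\varphi\circ\Phi_t-\bar\varphi-t\xi\cdot\nabla\bar\varphi)\to\xi\cdot\nabla^2\bar\varphi\,\xi\quad\text{in }H^1_0(\Omega).$$
Since $\bar u\in H^{-1}(\Omega)$ and $\nabla\bar\varphi=0$ on $S$, the second limit follows. $\square$

**PROPOSITION 3.2.** *Let $h$ be given by (3.1), with $v=g\bar u+v_0$, $g\in C_c^\infty(\Omega)$, and $D(v_0)=0$. There are $u_t\in\mathcal U$ such that, as $t\searrow0$, we have $(u_t-\bar u)/t\to h$ in $X^*$, $(y_{u_t}-\bar y)/t\to z_h$ in $L^2(\Omega)$, $D(u_t)=O(t^2)$, and*
$$\limsup\frac2{t^2}\big(J(u_t)-J(\bar u)\big)\le\int Lz_h^2\,dx+\mathcal B(\xi).$$

*Proof.* Take
$$u_t=\Phi_{t\#}\big((1+tg)\bar u\big)+t\,v_0*\rho_t.$$
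The first convergence follows from Lemma 3.1 and the compact embedding of $\mathcal M(\Omega)$ in $X^*$.

The functional $D$ is sublinear and vanishes at $v_0$ and, for small $t$, at $(1+tg)\bar u$. Hence
$$D(u_t)\le\int(\bar\varphi\circ\Phi_t-\bar\varphi)(1+tg)\,d\bar u+t\int(\bar\varphi*\rho_t-\bar\varphi)\,dv_0=\frac{t^2}2\mathcal B(\xi)+o(t^2).$$
Here we used that $(\bar\varphi\circ\Phi_t-\bar\varphi)\bar u\ge0$, that $\bar\varphi\in C^1(\Omega)$, and that $\nabla\bar\varphi=0$ on $\Lambda$.

The maps $\Phi_t$ are uniformly bi-Lipschitz, $W$ is bounded, and $|\mathcal G(v_0*\rho_t)|\le C/t$. Comparing the Green function with the fundamental solution shows that $\mathcal Gu_t$ is uniformly bounded. So $u_t\in\mathcal U$, and the states are uniformly bounded by (2.1).

The difference $e_t=y_{u_t}-\bar y$ solves $-\Delta e_t+c_te_t=u_t-\bar u$ with $0\le c_t\le C$. By duality $\|e_t\|=O(t)$, and (2.3) gives $e_t/t\to z_h$. Since $L_{u_t}\to L$ boundedly and in measure, (2.4) completes the proof. $\square$

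**THEOREM 3.3.** *If $(\mathrm G_\kappa)$ holds with $\kappa\ge0$, then*
$$\int Lz_h^2\,dx+\mathcal B(\xi)\ge\kappa\|z_h\|^2\quad\text{for all }h\text{ and }\xi\text{ as in (3.1)}.\tag{3.2}$$
*Moreover, (3.2) implies that $L\ge\kappa$ at every point of $S$.*

*Proof.* Inequality (3.2) follows from Proposition 3.2 and the density of $C_c^\infty(\Omega)$ in $L^1(\mu)$.

Let $x_0\in S$. Since $\mu$ has no atoms, there are $x_k\in S$ with $0<d_k=|x_k-x_0|\to0$. The measure $h_k=\delta_{x_k}-\delta_{x_0}$ is a weak* limit of measures $g\bar u$. Thus $\int Lz_{h_k}^2\ge\kappa\|z_{h_k}\|^2$.

Let $E$ be the fundamental solution of $-\Delta$, and put $E_k=E(\cdot-x_k)-E(\cdot-x_0)$. Then $\|A(\sigma^2E_k)-h_k\|_{L^1}=O(d_k)$, so $\|z_{h_k}-E_k\|=O(d_k)$. On the other hand, $\|E_k\|^2$ is of order $d_k^2|\log d_k|$ for $n=2$, and of order $d_k$ for $n=3$. It is therefore enough to show that
$$\int|L-L(x_0)|E_k^2\,dx=o(\|E_k\|^2).$$
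The mean $\omega(r)$ of $|L-L(x_0)|$ over $B_r(x_0)$ tends to zero with $r$. By scaling and Hölder's inequality, with $E\in L^{5/2}_{loc}$, the ball $B_{2d_k}(x_0)$ contributes $o(d_k^{4-n})$. Each dyadic annulus outside it, of outer radius $r$, contributes at most $Cd_k^2r^{2-n}\omega(r)$. Summation proves the claim. $\square$

## 4. A density result.

Limits of difference quotients of controls need not have the form (3.1). They will be shown to lie in the closed convex cone
$$T_{\bar u}=\{h\in X^*:\langle h,\zeta\rangle\ge0\ \ \forall\zeta\in Z\},\qquad Z=\{\zeta\in X:\ \zeta=0\text{ near }S,\ \sigma\zeta\ge0\text{ near }\Lambda\}.$$
Away from $S$, an element of $T_{\bar u}$ is a measure carried by $\Lambda$ with the sign of $\sigma$. No restriction is imposed on $S$. We define the curvature term by
$$K(h)=\sup_{\xi\in C_c^\infty(\Omega)^n}\big\{2\langle h,\xi\cdot\nabla\bar\varphi\rangle-\mathcal B(\xi)\big\}.\tag{4.1}$$
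By the Riesz theorem, $K(h)$ is finite exactly when there is a normal velocity $V\in L^2(\gamma\mu)$ with
$$\langle h,\xi\cdot\nabla\bar\varphi\rangle=\int\gamma V\,\xi\cdot\nu\,d\mu\qquad\forall\xi\in C_c^\infty(\Omega)^n.$$
In that case $K(h)$ equals (1.3). The directions (3.1) belong to $T_{\bar u}$, with $V=\xi\cdot\nu$ and $K(h)=\mathcal B(\xi)$.

For a cone $\mathcal N$ in $X$ or $X^*$, let $\mathcal N^+$ be the set of elements of the dual space that are nonnegative on $\mathcal N$. Thus
$$P:=C_{\bar u}^+=\{\psi\in X:\ \psi=0\text{ on }S,\ \sigma\psi\ge0\text{ on }\Lambda\}.$$
We also put $I(\psi)=\int|\nabla\psi|^2\gamma^{-1}d\mu$, with the convention $0/0=0$.

**THEOREM 4.1.** *Let $\mathcal N\subset X^*$ be a convex cone containing $C_{\bar u}$. Assume that every $\psi\in\mathcal N^+$ with $I(\psi)<\infty$ satisfies $\nabla\psi=0$ q.e. on $S_0$. Then for every $h\in T_{\bar u}$ with $K(h)<\infty$ there are $v_k\in\mathcal N$ and $\xi_k\in C_c^\infty(\Omega)^n$ such that*
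$$v_k-\operatorname{div}(\xi_k\bar u)\to h\ \text{ in }X^*,\qquad\limsup\mathcal B(\xi_k)\le K(h).$$

The proof needs three lemmas and the spectral synthesis theorem in the following form [1, Theorem 9.1.3].

(H) *Let $m\in\{2,3\}$, $f\in H^m(\mathbb R^n)$, and let $F$ be closed. Suppose that $f$ and its derivatives up to order $m-2$ vanish on $F$, and that those of order $m-1$ vanish q.e. on $F$. Then $f$ is the limit in $H^m$ of products $\eta f$ with $\eta\in C_c^\infty(\mathbb R^n\setminus F)$ and $0\le\eta\le1$.*

**LEMMA 4.2.** *If $h\in T_{\bar u}$, $f\in P$, and $\nabla f=0$ q.e. on $S$, then $\langle h,f\rangle\ge0$.*

*Proof.* We have $\pm(1-\sigma^2)f\in Z$. By (H), $\sigma^2f$ is a limit of products $\eta\sigma^2f$ with $\eta\ge0$ vanishing near $S$. Finally, $\eta(\sigma^2f+\varepsilon\sigma)\in Z$ for every $\varepsilon>0$. $\square$

The next lemma allows us to multiply a gradient on $S$ by a rough factor without leaving $H^2$. Let $\{Q_i\}$ be the Whitney cubes of $\mathbb R^n\setminus S$, with the usual partition of unity $\{\chi_i\}$. For $\theta\in L^\infty(\mathbb R^n)$ put
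$$\mathcal R\theta=\sum_i(\theta)_{Q_i}\chi_i.$$

**LEMMA 4.3.** *Let $f\in H^2(\mathbb R^n)$ have compact support in $\Omega$ and vanish on $S$. Let $\theta\in L^\infty(\mathbb R^n)$ satisfy $\theta\nabla f\in H^1(\mathbb R^n)^n$. Then $F=(\mathcal R\theta)f$ belongs to $H^2(\mathbb R^n)$, and*
$$\nabla F=\theta\nabla f\ \text{ q.e. on }S,\qquad\|F\|_{H^2}\le C\big(\|\theta\|_\infty\|f\|_{H^2}+\|\theta\nabla f\|_{H^1}\big).$$

*Proof.* We may assume $|\theta|\le1$. Put $\Psi=\theta\nabla f$ and
$$m=\big(\mathsf M|\nabla^2f|^{7/4}\big)^{4/7}+\mathsf M|\nabla\Psi|,$$
where $\mathsf M$ is the maximal operator. Then $\|m\|_{L^2}\le C(\|f\|_{H^2}+\|\Psi\|_{H^1})$.

For $x\notin S$, let $d=\operatorname{dist}(x,S)$ and $B=B_{C_0d}(x)$. Here $C_0\ge2$ is a fixed constant such that $B$ contains every $Q_i$ with $x\in\operatorname{supp}\chi_i$. Set $p=(\nabla f)_B$ and $\omega=(|\theta-(\theta)_B|)_B\le2$. At the point $x$,
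$$|\mathcal R\theta-(\theta)_B|+d|\nabla\mathcal R\theta|+d^2|\nabla^2\mathcal R\theta|\le C\omega.$$
The function $f$ has a zero in $B$, and $7/4>n/2$. So the Poincaré and Sobolev inequalities give, for almost every $x$,
$$|\nabla f(x)-p|+|\Psi(x)-(\Psi)_B|\le Cd\,m(x),\qquad|f(x)|\le|p|d+Cd^2m(x).$$
The means over $B$ of $|\nabla f-p|$ and $|\Psi-(\Psi)_B|$ are also at most $Cd\,m(x)$. From the identity $\theta p=\Psi-\theta(\nabla f-p)$ we deduce
$$|p|\,\omega+|p|\,|\theta(x)-(\theta)_B|\le Cd\,m(x).$$
The product rule now yields
$$|\nabla^2F|\le Cm,\qquad|\nabla F-\Psi|\le Cd\,m\qquad\text{a.e. in }\mathbb R^n\setminus S.$$

Consequently $\nabla F-\Psi\in H^1_0(\mathbb R^n\setminus S)^n$. Its extension by zero lies in $H^1(\mathbb R^n)^n$ and vanishes q.e. on $S$. Also $F\in H_0^1(\mathbb R^n\setminus S)$, since $|F|\le|f|$, and $\Psi=0$ a.e. on $S$. Hence the gradient of $F$ in $\mathbb R^n$ is the sum of $\Psi$ and that extension. Both assertions follow. $\square$

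**LEMMA 4.4.** *Let $\psi\in P$ satisfy $\nabla\psi=0$ q.e. on $S_0$. Then*
$$-2\langle h,\psi\rangle\le K(h)+I(\psi)\qquad\forall h\in T_{\bar u}.$$

*Proof.* Replacing $\psi$ by $\sigma^2\psi$, we may assume that it has compact support. Put $f=\nabla(\sigma^2\bar\varphi)$ and $H=\nabla f$. Then $f\in H^2(\mathbb R^n)^n$ vanishes on $\Lambda$, and the Frobenius norm $|H|$ equals $\gamma$ q.e. on $S$.

*Step 1: truncation of the gradient.* By quasicontinuity and Lemma 2.2, there are open sets $G_k$ and functions $c_k$ with the following properties:

- $0\le c_k\le1$, $c_k=1$ on $G_k$, and $\|c_k\|_{H^1}\le2^{-k}$;
- the restrictions of $\nabla\psi$ and $H$ to $S\setminus G_k$ are continuous;
- at every point of $S\setminus G_k$, (2.5) holds, and either $\nabla\psi=0$, or $\gamma>0$ and $\nabla\psi$ is parallel to $\nu$.

Define
$$\tau_k=\min\{(|\nabla\psi|-1/k)^+,\ k(1-c_k)\},\qquad\theta_k=\tau_k/|\nabla\psi|,$$
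with $\theta_k=1$ where $\nabla\psi=0$. Then $0\le\theta_k\le1$, $\theta_k\to1$ a.e., and $\{\tau_k\}$ is bounded in $H^1$.

The field $\Psi_k=\theta_k\nabla\psi$ is the projection of $\nabla\psi$ onto the ball of radius $\tau_k$. This projection is a Lipschitz function of $(\nabla\psi,\tau_k)$, so $\{\Psi_k\}$ is bounded in $H^1$. Also $|\Psi_k|\le k$. By Lemma 4.3, the functions $\psi_k=(\mathcal R\theta_k)\psi$ belong to $P$ and are bounded in $H^2$. They converge pointwise to $\psi$, hence weakly in $X$. It is thus enough to prove, for fixed $k$, that
$$-2\langle h,\psi_k\rangle\le K(h)+I(\psi).$$

*Step 2: division by the Hessian.* On the compact set $\{x\in S\setminus G_k:|\nabla\psi|\ge1/k\}$ we have $\delta\le\gamma\le1/\delta$ for some $\delta>0$. On the rest of $S$, $\Psi_k=0$ q.e. Choose $\beta\in C_c^\infty(0,\infty)$ with $\beta(s)=1/s$ on $[\delta,1/\delta]$, and put
$$\xi=\sigma\,\beta(|H|)\,\Psi_k.$$
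Both $\xi$ and the products $\xi_iH$ belong to $H^1\cap L^\infty$, because $\beta(|H|)$ and $\beta(|H|)H$ do. By (2.5),
$$H\xi=\Psi_k\ \text{ q.e. on }S,\qquad\mathcal B(\xi)=\int|\Psi_k|^2\gamma^{-1}d\mu\le I(\psi).$$
By Lemma 4.3, applied to each pair $\xi_i,f_i$, the function $\psi_k-\mathcal R\xi\cdot f$ lies in $P$ and has zero gradient q.e. on $S$. Lemma 4.2 gives
$$\langle h,\psi_k\rangle\ge\langle h,\mathcal R\xi\cdot f\rangle.\tag{4.2}$$

*Step 3: smoothing.* For small $t$, let $\xi^t=\xi*\rho_t\in C_c^\infty(\Omega)^n$. We have
$$H(x)\,\partial_j\xi_i^t(x)=\big(\rho_t*\partial_j(\xi_iH)\big)(x)+\int\partial_j\rho_t(p)\,\xi_i(x-p)\big(H(x)-H(x-p)\big)\,dp.$$
The last term has $L^2$ norm at most $C\|\xi\|_\infty\|\nabla H\|_{L^2}$. So $\xi^t_iH$ is bounded in $H^1$. Lemma 4.3 and pointwise convergence give $\mathcal R\xi^t\cdot f\rightharpoonup\mathcal R\xi\cdot f$ in $X$ as $t\to0$.

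The function $\mathcal R\xi^t\cdot f-\xi^t\cdot\nabla\bar\varphi$ vanishes on $\Lambda$ and has zero gradient q.e. on $S$. By Lemma 4.2, applied with both signs, $h$ annihilates it. Hence
$$-2\langle h,\mathcal R\xi^t\cdot f\rangle=-2\langle h,\xi^t\cdot\nabla\bar\varphi\rangle\le K(h)+\mathcal B(\xi^t).$$
Since $\xi^t\to\xi$ boundedly and q.e., we have $\mathcal B(\xi^t)\to\mathcal B(\xi)$. Together with (4.2), this proves the lemma. $\square$

*Proof of Theorem 4.1.* The functional
$$\hat K(h)=\inf\{\mathcal B(\xi):\ \xi\in C_c^\infty(\Omega)^n,\ h+\operatorname{div}(\xi\bar u)\in\mathcal N\}$$
is proper, convex, and nonnegative. By the Fenchel–Moreau theorem, its lower semicontinuous hull is $\sup_{\psi\in X}\{-2\langle h,\psi\rangle-\hat I(\psi)\}$, where
$$\hat I(\psi)=\sup_{v\in\mathcal N,\ \xi}\Big\{-2\langle v,\psi\rangle-2\int\xi\cdot\nabla\psi\,d\bar u-\mathcal B(\xi)\Big\}.$$
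If $\hat I(\psi)<\infty$, then $\psi\in\mathcal N^+\subset P$. By dominated convergence, bounded Borel fields $\xi$ may be used in the supremum. Take $\xi=-\sigma\nabla\psi/(\gamma+\varepsilon)$ where $|\nabla\psi|\le1/\varepsilon$, and $\xi=0$ elsewhere. Letting $\varepsilon\to0$ gives $I(\psi)\le\hat I(\psi)$.

By assumption, Lemma 4.4 applies to every such $\psi$. Thus the hull is at most $K$ on $T_{\bar u}$, which is the assertion. $\square$

## 5. Second order sufficient conditions and stability.

For $h\in T_{\bar u}$ we define
$$\mathcal Q(h)=\int_\Omega\big(1-\bar\varphi\,a_{yy}(x,\bar y)\big)z_h^2\,dx+K(h).$$
The second order condition and the strict complementarity assumption read as follows.

(SOSC) $L>0$ on $S$, and $\mathcal Q(h)>0$ for all $h\in T_{\bar u}\setminus\{0\}$.

(SC) Every $\theta\in H^1_{loc}(\Omega)$ with $\int\theta^2\gamma^{-1}d\mu<\infty$ vanishes q.e. on $S_0$.

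Such a function $\theta$ always vanishes $\mu$-a.e. on $S_0$. Assumption (SC) only upgrades this to q.e., and it holds trivially if $S_0$ has capacity zero.

**THEOREM 5.1.** *Let (A1) and (A2) hold, and let $\bar u\ne0$ be stationary. Assume either that $\bar y\in C(\Omega)$, or that $n=2$ and (A3) holds. Consider the following statements.*

(i) *(SOSC) holds.*

(ii) *There are $\kappa,\rho>0$ such that $(\mathrm G_\kappa)$ holds for every target $\tilde y_d\in H^1(\Omega)\cap L^\infty(\Omega)$ with $\|\tilde y_d-y_d\|_{H^1}<\rho$ for which $\bar u$ is stationary. The radius $\varepsilon$ may depend on $\tilde y_d$.*

(iii) *$(\mathrm G_\kappa)$ holds for some $\kappa>0$.*

(iv) *Inequality (3.2) holds for some $\kappa>0$.*

*Then* (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). *If (SC) holds, all four statements are equivalent.*

We first record a compactness property. Let $0\le\chi\le1$ vanish near $S$, with $1-\chi\in C_c^\infty(\Omega)$. The $H^{-1}$ norm of $A(\chi z_h)-\chi h$ is at most $C\|z_h\|$. Therefore
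$$\{h_k\}\text{ bounded in }X^*,\ \ \{\chi h_k\}\text{ bounded in }\mathcal M\ \ \Longrightarrow\ \ \{\chi z_{h_k}\}\text{ relatively compact in }L^2.\tag{5.1}$$

Near $S$ there is no such compactness. The next lemma replaces it, and it is the reason why (SOSC) is needed only at $\bar u$.

**LEMMA 5.2.** *Let $\bar y\in C(\Omega)$ and $t_k\searrow0$. Let $u_k\in\mathcal U$ have uniformly bounded states $y_k=\bar y+e_k$, with $\|e_k\|=O(t_k)$ and $D(u_k)=O(t_k^2)$. Then $\{e_k/t_k\}$ is relatively compact in $L^2$ outside every neighborhood of $S$, and*
$$\int_{\{|e_k|>\delta\}}e_k^2\,dx=o(t_k^2)\qquad\forall\delta>0.\tag{5.2}$$

*Proof.* Put $h_k=(u_k-\bar u)/t_k$. By (2.3), $z_{h_k}-e_k/t_k\to0$ in $L^2$. By (2.2),
$$\|\chi h_k\|_{\mathcal M}\le CD(u_k)/t_k+\langle h_k,\sigma\chi\rangle\le C.$$
The first assertion now follows from (5.1). By equi-integrability, it gives (5.2) away from $S$.

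Let $O'\Subset O$ be open neighborhoods of $\Lambda_+$ with $\sigma=1$ on $O$. Define
$$p_k=\mathcal G\big(u_k^-|_O+|a(\cdot,y_k)-a(\cdot,\bar y)|\big),\qquad f_k=e_k+p_k.$$
By (2.2), $\{p_k/t_k\}$ is relatively compact in $L^2$, so $p_k$ has property (5.2). It remains to prove that property for $f_k$ on $O'$. The function $f_k+W$ is superharmonic in $O$, and we take its lower semicontinuous representative. The potential $W$ is continuous because $\bar y$ is.

Fix $0<\eta<\delta/2$. Choose $R$ such that, for every $x\in O'$, the ball $B_{2R}(x)$ lies in $O$ and $W$ oscillates by at most $\eta$ on it. For large $k$, the mean value inequality gives $f_k\ge-2\eta$ on all the balls $B_R(x)$. On such a ball, $q=f_k+W-W(x)+3\eta$ is superharmonic and satisfies
$$0\le f_k+2\eta\le q\le f_k+4\eta.$$

The open set $O_k=O\cap\{f_k>\eta\}$ has measure at most $Ct_k^2\eta^{-2}$. So for large $k$ and each $x\in O_k\cap O'$ there is $r<R/20$ such that $O_k$ fills exactly half of $B_r(x)$. On the other half, $q\le5\eta$.

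The weak Harnack inequality [9, Theorem 8.18] bounds the $L^s$ mean of a nonnegative superharmonic function by a multiple of its infimum, for every $s<n/(n-2)$. Since $n\le3$, we can take $s=5/2$:
$$\int_{B_{5r}(x)}(f_k^+)^{5/2}\le\int_{B_{5r}(x)}q^{5/2}\le C\eta^{5/2}|O_k\cap B_r(x)|.$$
Vitali's covering lemma yields $\int_{O_k\cap O'}f_k^{5/2}\le C\eta^{5/2}|O_k|\le C\eta^{1/2}t_k^2$. Hence, for large $k$,
$$\int_{O'\cap\{|f_k|>\delta\}}f_k^2\le C(\eta/\delta)^{1/2}t_k^2.$$
The constant does not depend on $\eta$, so we may let $\eta\to0$. $\square$

**PROPOSITION 5.3.** *Let $\bar y\in C(\Omega)$ and $L>2c$ on $S$, where $0<c\le1/2$. Let $t_k\searrow0$ and $u_k\in\mathcal U$. Suppose that $z_k=(y_{u_k}-\bar y)/t_k\rightharpoonup z_h$ in $L^2(\Omega)$, and that $q_k=2t_k^{-2}(J(u_k)-J(\bar u))$ is bounded above. Then $h\in T_{\bar u}$ and*
$$\liminf\big(q_k-c\|z_k-z_h\|^2\big)\ge\mathcal Q(h).$$

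*Proof.* Apply Lemma 2.1 with $M>\max\{\|y_d\|_\infty,\|\bar y\|_\infty\}$, and let $z_k',q_k'$ correspond to $u_k^M$. The difference $z_k-z_k'$ is bounded in $L^2$ and is supported on sets whose measure tends to zero. So it tends weakly to zero. Moreover, $q_k\ge q_k'+\|z_k-z_k'\|^2$. It is therefore enough to treat uniformly bounded states, with $2c$ in place of $c$ in the conclusion.

By (2.4), $D(u_k)=O(t_k^2)$, so Lemma 5.2 applies. From (5.2) and the continuity of $a_{yy}$ we get $\int(L_{u_k}-L)z_k^2\to0$. We have $L>2c$ in a neighborhood of $S$, and $z_k\to z_h$ strongly outside it. Hence
$$\int L_{u_k}z_k^2\ge\int Lz_h^2+2c\|z_k-z_h\|^2+o(1).\tag{5.3}$$

By (2.3), $h_k=(u_k-\bar u)/t_k\rightharpoonup h$ in $X^*$. Every $\phi\in X$ with $|\phi|\le\alpha$ satisfies
$$D(u_k)\ge\langle\bar u+t_kh_k,\bar\varphi-\phi\rangle.$$
For $\zeta\in Z$ we may take $\phi=\bar\varphi+s\zeta$ with a small $s>0$. Dividing by $t_k$ and passing to the limit gives $\langle h,\zeta\rangle\ge0$. Thus $h\in T_{\bar u}$.

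Next take $\phi=\bar\varphi\circ(\mathrm{id}-t_k\xi)$. Lemma 3.1 gives
$$\liminf2t_k^{-2}D(u_k)\ge2\langle h,\xi\cdot\nabla\bar\varphi\rangle-\mathcal B(\xi).$$
Taking the supremum over $\xi$ and adding (5.3) completes the proof. $\square$

*Proof of Theorem 5.1.* Clearly (ii) implies (iii). By Theorem 3.3, (iii) implies (iv), and (iv) implies $L>0$ on $S$. So each of the four statements gives $L>0$ on $S$. In view of Proposition 2.3, we may assume that $\bar y$ is continuous. Fix $c$ as in Proposition 5.3.

We shall use targets $y_d^j\to y_d$ in $H^1(\Omega)$ for which $\bar u$ is stationary, and we mark the associated objects with the index $j$. The operator $A$ does not change. The adjoint states $\varphi_j$ converge to $\bar\varphi$ in $X\cap H^3_{loc}(\Omega)$, so $L_j\to L$ uniformly. The same $\sigma$ can be used for all large $j$.

(i) $\Rightarrow$ (ii). Suppose that (ii) fails. Then there are such targets for which $(\mathrm G_{1/j})$ fails. For fixed large $j$, apply Proposition 5.3 to a subsequence of violating controls, with $t_k=\|y_{u_k}-\bar y\|$. Since $\|z_k\|=1$, we obtain $h_j\in T_j$ with $\|z_{h_j}\|\le1$ and
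$$\int(L_j-c)z_{h_j}^2\,dx+K_j(h_j)+c\le1/j.\tag{5.4}$$
Along a subsequence, $h_j\rightharpoonup h$. Each $\zeta\in Z$ lies in $Z_j$ for large $j$, so $h\in T_{\bar u}$. Definition (4.1) gives $K(h)\le\liminf K_j(h_j)$.

Let $\chi$ be as in (5.1). For $\psi\in X$, the functions $\chi(\|\psi\|_\infty\sigma\pm\psi)$ lie in $Z_j$. Hence $\|\chi h_j\|_{\mathcal M}\le\langle h_j,\chi\sigma\rangle\le C$. By (5.1), $z_{h_j}\to z_h$ strongly away from $S$. Since $L>c$ near $S$, we can take the lower limit in (5.4) and find
$$\mathcal Q(h)+c(1-\|z_h\|^2)\le0,\qquad\|z_h\|\le1.$$
This is impossible if $h=0$, and it contradicts (SOSC) if $h\ne0$.

(ii) $\Rightarrow$ (i). We flatten the adjoint state near $S_0$. By quasicontinuity and (2.5), there are increasing compact sets $F_j\subset S_0$ which cover $S_0$ up to capacity zero and on which $\nabla^2\bar\varphi=0$. Apply (H) with $m=3$ to $w=\sigma^2(\bar\varphi+\alpha\sigma)$ and $F_j$. We obtain smooth functions $0\le\eta_j\le1$, vanishing near $F_j$, with $\|(1-\eta_j)w\|_{H^3}\to0$. Put
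$$\varphi_j=\bar\varphi-(1-\eta_j)w,\qquad y_d^j=\bar y-A\varphi_j.$$
Each $y_d^j$ is bounded, and $y_d^j\to y_d$ in $H^1(\Omega)$.

The function $\varphi_j$ is pointwise a convex combination of $\bar\varphi$ and $-\alpha\sigma$. It equals $\bar\varphi$ on $\Lambda$, and it equals $-\alpha\sigma$ near $F_j$. Thus $\bar u$ is stationary for $y_d^j$. The new critical cone $C_j$ contains $C_{\bar u}$ and the measures $\sigma(x)\delta_x$ for $x$ near $F_j$. Also $\nabla^2\varphi_j=\eta_j\nabla^2\bar\varphi$ q.e. on $S$, so $\mathcal B_j\le\mathcal B$.

If $\psi\in C_j^+$, then $\sigma\psi$ has a local minimum at every point of $F_j$. By Lemma 2.2,
$$C_j^+\subset P_j:=\{\psi\in P:\nabla\psi=0\text{ q.e. on }F_j\}.$$
The cones $P_j$ are closed, convex, and decreasing. By the bipolar theorem, $P_j^+$ is contained in the closure of $C_i$ in $X^*$ for every $i\ge j$. Apply Theorem 3.3 to the target $y_d^i$ and let $i\to\infty$. We find that (3.2) holds for all $v$ in the convex cone $\mathcal N=\bigcup_jP_j^+$.

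Since $\mathcal N^+=\bigcap_jP_j$, this cone satisfies the assumption of Theorem 4.1. That theorem gives
$$\mathcal Q(h)\ge\kappa\|z_h\|^2\qquad\forall h\in T_{\bar u},\tag{5.5}$$
and (i) follows.

(iv) $\Rightarrow$ (i) under (SC). Now $\mathcal N=C_{\bar u}$ satisfies the assumption of Theorem 4.1, so (3.2) implies (5.5). $\square$

We turn to perturbations of the target. For $g\in L^2(\Omega)$, let $J_t$ be the cost with target $y_d+tg$. The next theorem follows the general link between second subderivatives and sensitivity described in [7].

**THEOREM 5.4.** *Under the assumptions of Theorem 5.1, let (SOSC) and (SC) hold, and take $\varepsilon$ from $(\mathrm G_\kappa)$ with $\kappa>0$. Let $u_t$ minimize $J_t$, up to an error $o(t^2)$, among the controls with $\|y_u-\bar y\|<\varepsilon$. Then every sequence $t\searrow0$ has a subsequence along which $(y_{u_t}-\bar y)/t\to z_h$ strongly in $L^2(\Omega)$, where $h$ solves*
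$$\min_{h\in T_{\bar u}}\ \mathcal Q(h)-2\int g\,z_h\,dx.\tag{5.6}$$
*If $a$ is linear in $y$, or if $\Lambda=S$, then $h$ is unique and the whole family converges. If $\Lambda=S$, then $h$ depends linearly on $g$.*

*Proof.* We have $J_t(u)-J_t(\bar u)=J(u)-J(\bar u)-t\int g(y_u-\bar y)$. So $(\mathrm G_\kappa)$ gives $\|y_{u_t}-\bar y\|=O(t)$.

Compare $u_t$ with the controls of Proposition 3.2, and use Theorem 4.1 with $\mathcal N=C_{\bar u}$. This shows that $\limsup2t^{-2}(J_t(u_t)-J_t(\bar u))$ does not exceed the infimum in (5.6). By Proposition 5.3, every weak limit of the quotients attains this infimum, and the convergence is strong.

If $a$ is linear, then $L=1$ and $\mathcal Q$ is strictly convex. If $\Lambda=S$, then $T_{\bar u}\cap\{K<\infty\}$ is a vector space on which $\mathcal Q$ is a positive definite quadratic form. $\square$

*Example 5.5.* We show that the curvature term decides optimality in cases left open by [5].

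Let $\Omega=B_2(0)$, let $\bar u$ be the surface measure of $\Sigma=\partial B_1(0)$, and put $\bar y=(-\Delta+1)^{-1}\bar u$. Choose a radial $\bar\varphi\in C_c^\infty(\Omega)$ with $-\alpha\le\bar\varphi\le0$ which is negative in $B_1$, equals $-\alpha$ exactly on $\Sigma$, and satisfies $\Delta\bar\varphi=\gamma>0$ there. Take a nonzero radial $b\in C_c^\infty(B_{1/2})$ with $0\le b\le1$. For $\lambda>0$ define
$$a(x,s)=s-b(x)\beta(s-\bar y(x)),\qquad y_d=\bar y+\Delta\bar\varphi-\bar\varphi.$$
Here $\beta\in C_c^\infty(\mathbb R)$ satisfies $\beta(0)=\beta'(0)=0$, $\beta''(0)=\lambda$, and $|\beta'|\le1$, and its support is so small that $a(\cdot,0)=0$. Then (A1) and (A2) hold, $\bar y$ is continuous, and $\bar u$ is stationary. Moreover, $S=\Lambda=\Sigma$, $S_0=\emptyset$, $A=-\Delta+1$, and $L=1-\lambda b|\bar\varphi|$.

Let $\{Y_l\}$ be an orthonormal basis of $L^2(\Sigma)$ consisting of spherical harmonics. Let $z_l^{in}$ and $z_l^{out}$ solve $Az=0$ inside and outside $\Sigma$, with the values $Y_l$ on $\Sigma$ and zero on $\Gamma$. Denote their squared norms by $i_l$ and $o_l$, and put $b_l=\int b|\bar\varphi|(z_l^{in})^2$. Then $b_l>0$ and $b_l/i_l\to0$.

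For smooth densities in (3.1), the jump of $z_h=\sum_l(p_lz_l^{in}+q_lz_l^{out})$ across $\Sigma$ is $\xi\cdot\nu$. So the left-hand side of (3.2) equals
$$\sum_l\big[(i_l-\lambda b_l)p_l^2+o_lq_l^2+\gamma(p_l-q_l)^2\big].$$
Minimizing over $q_l$ leads to the thresholds
$$\lambda(s)=\min_l\frac1{b_l}\Big(i_l+\frac{s\,o_l}{s+o_l}\Big),\qquad0\le s\le\infty.$$
The minima are attained, so $\lambda(0)<\lambda(\gamma)<\lambda(\infty)$. By Theorem 5.1, quadratic growth holds exactly for $\lambda<\lambda(\gamma)$. By Theorem 3.3, $\bar u$ is not a local solution for $\lambda>\lambda(\gamma)$.

On $C_{\bar u}$ we have $p_l=q_l$. Hence for $\lambda(\gamma)<\lambda<\lambda(\infty)$ the second derivative is coercive on the critical cone of [5], although $\bar u$ is not a local solution.

Next, for $h\ne0$, the quotients $(u_t-\bar u)/t$ of Proposition 3.2 eventually lie in each extended cone $C^\tau_{\bar u}$ of [5], since $D(u_t)/t\to0$. So the sufficient condition [5, (4.2)] forces $\lambda<\lambda(0)$. For $\lambda(0)\le\lambda<\lambda(\gamma)$ it fails, although quadratic growth holds.

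## 6. Dealing with the singular part of the support.

The set $S_0$ contains the interior of $S$, so it can have positive capacity. We now verify (SC) without any information on its shape.

Assume (A3), and let $x_0\in S_0\cap\Lambda_\pm$ satisfy $L(x_0)>0$. By the adjoint equation and the implicit function theorem, the equation
$$Y\pm\alpha\,a_y(x,Y)=y_d(x),\qquad Y(x_0)=\bar y(x_0),$$
has a $C^2$ solution near $x_0$. By analogy with singular arcs for ordinary differential equations, we call
$$u_{\rm sing}(x_0)=-\Delta Y(x_0)+a(x_0,Y(x_0))$$
the *singular control*. For $a=0$ it equals $-\Delta y_d(x_0)$. If $\bar y$ is continuous and $L>0$ on $S$, then $u_{\rm sing}$ is the density of $\bar u$ in the interior of $S$, so $\sigma u_{\rm sing}\ge0$ there. We require the strict inequality.

**THEOREM 6.1.** *Assume (A3), $\bar y\in C(\Omega)$, and $L>0$ on $S$. If $\sigma u_{\rm sing}>0$ q.e. on $S_0$, then (SC) holds.*

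*Proof.* Let $\theta$ be as in (SC), and suppose that it does not vanish q.e. on $S_0$. The measure $m=\theta^2\gamma^{-1}\mu+|\nabla\theta|^2dx$ is locally finite, and potentials of finite measures are finite q.e. So there is a point of $S_0$, which we take to be $0\in\Lambda_+$, such that
$$u_{\rm sing}(0)>0,\qquad\lim_{r\to0}(\theta)_{B_r}\ne0,\qquad\int_0^{r_0}m(B_s)s^{1-n}ds<\infty$$
for some $r_0>0$.

Near this point, $w=\bar\varphi+\alpha\ge0$ and $e=Y-\bar y$ satisfy
$$\Delta w-a_y(\cdot,\bar y)w=\ell e,\qquad\Delta e=\mu-f,\qquad w(0)=e(0)=0.\tag{6.1}$$
Here $\ell=\int_0^1(1+\alpha a_{yy}(\cdot,\bar y+se))\,ds$ and $f=-\Delta Y+a(\cdot,\bar y)$. Both are continuous and positive near $0$. On $S$ we have $\ell e=\gamma\ge0$. Put
$$N(r)=r^2+\sup_{B_r}|e|.$$

*Step 1: $\mu$ is negligible on the scale $N$.* The Green potential $U$ of $\mu$ in $B_{2r}$ satisfies $\Delta(U+e)=-f$. So $0\le U\le CN(2r)$. Testing $-\Delta U=\mu$ with $\phi^2/(U+N(2r))$ for smooth $\phi$, and using density, we get
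$$\int\phi^2d\mu\le CN(2r)\int|\nabla\phi|^2dx\qquad\forall\phi\in H^1_0(B_{2r}).$$
Apply this to $\theta-(\theta)_{B_{2r}}$ times a cutoff function, and use Poincaré's inequality. Since also $\gamma\le CN(2r)$ on $S\cap B_r$, we obtain
$$(\theta)_{B_{2r}}^2\,\mu(B_r)\le2\int_{B_r}\theta^2d\mu+2\int_{B_r}\big(\theta-(\theta)_{B_{2r}}\big)^2d\mu\le CN(2r)\,m(B_{2r}).$$
Consequently,
$$\int_0^r\mu(B_s)s^{1-n}ds=o(N(2r)).\tag{6.2}$$

*Step 2: blow-up.* Since $N(r)\ge r^2$, there are $r_j\to0$ with $N(8r_j)\le65N(r_j)$. Define
$$e_j(x)=\frac{e(r_jx)}{N(r_j)},\qquad w_j(x)=\frac{w(r_jx)}{r_j^2N(r_j)},\qquad f_j(x)=\frac{r_j^2f(r_jx)}{N(r_j)}.$$
Then $|e_j|\le65$ on $B_8$, and $\Delta e_j=\mu_j-f_j$ for rescaled measures $\mu_j$. By (6.2), $\int_0^4\mu_j(B_s)s^{1-n}ds\to0$.

Along a subsequence, $f_j$ tends uniformly to a constant $c\ge0$, and $e_j\to e_\infty$ in $L^1(B_2)$. Since $e_j(0)=0$,
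$$(e_j)_{\partial B_s}=\int_0^s\frac{(\mu_j-f_j\,dx)(B_\tau)}{|\partial B_\tau|}\,d\tau\to-\frac{cs^2}{2n}\qquad\text{uniformly for }s\le2.$$

By (6.1) and Harnack's inequality, the functions $w_j$ are uniformly bounded on $B_4$. A subsequence converges in $C^1(\bar B_2)$ to some $w_\infty\ge0$ with $w_\infty(0)=0$ and $\Delta w_\infty=\ell(0)e_\infty$. Integration gives
$$0\le(w_\infty)_{\partial B_s}=-\frac{\ell(0)\,c\,s^4}{8n(n+2)}.$$
Hence $c=0$, $w_\infty=0$, and $e_\infty=0$ in $B_2$. In particular, $r_j^2/N(r_j)\to0$.

Finally, $e_j\ge0$ on the support of $\mu_j$, so $\Delta|e_j|\ge-\|f_j\|_{L^\infty(B_2)}$ in $B_2$. The mean value inequality gives $\sup_{B_1}|e_j|\to0$. This contradicts the normalization $\sup_{B_1}|e_j|+r_j^2/N(r_j)=1$. $\square$

**COROLLARY 6.2.** *Assume (A1)–(A3), and let $\bar u\ne0$ be stationary. If $n=3$, assume that $\bar y\in C(\Omega)$. Suppose that $\sigma u_{\rm sing}>0$ at q.e. point of $S_0$ where $L>0$. Then $J$ has quadratic growth at $\bar u$ if and only if (SOSC) holds.*

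*Proof.* By Theorem 3.3, either statement implies $L>0$ on $S$. So $\bar y$ is continuous, by assumption or by Proposition 2.3. Now apply Theorems 6.1 and 5.1. $\square$

*Remark 6.3.* Without (SC), we do not claim that (iii) implies (i) in Theorem 5.1. For a discontinuous state in dimension three, Theorems 3.3 and 4.1 remain valid, but we have not proved that (SOSC) is sufficient.
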